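# How Accurately Finitely Many Jensen–Shannon Divergences Determine the Bayes Error

Claude

*Autonomous unpublished manuscript*

**Abstract** — The Jensen–Shannon divergence, weighted by the prior probabilities, confines the Bayes probability of error to an interval. We study how short this interval can be made, in the worst case over all finite alphabets, when the divergence is known exactly for $m$ weight vectors chosen in advance. The number $n$ of classes and the positive priors $\pi_i$ are fixed. For two classes the optimal length is asymptotic to $2\beta\min(\pi_1,\pi_2)/m$, where $\beta=0.2801\ldots$ is Bernstein's constant. For $n\ge4$ its exact order is $m^{-1/2-1/(n-1)}$. For three classes its order lies between $1/m$ and $(\log m)^4/m$. With randomly chosen weights, an expected error $O((\log m)^{2n-2}/m)$ is attainable for every fixed $n$.

**Index Terms** — Jensen–Shannon divergence, probability of error bounds, Bernstein's constant, Blaschke product, ridge function.

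## I. Introduction

Lin [10] defined the Jensen–Shannon divergence for any number of distributions and any choice of weights. Taking the priors of a classification problem as weights, he obtained lower and upper bounds for the Bayes error, the latter from an inequality of Hellman and Raviv [8]. With these weights the divergence is equivalent to the conditional entropy, whose exact relation to the error probability is known [5]. It leaves a gap of constant size.

The weights, however, need not be the priors. The divergence with weights $w$ is the mutual information between class and observation when the class has distribution $w$, and each new $w$ says something more about the same class-conditional distributions. This correspondence asks how far Lin's bounds can be improved by using $m$ weight vectors instead of one.

Earlier improvements replace the Shannon entropy by other functions of the posterior probabilities. Examples are the multiclass bounds of [17] and the arbitrarily tight two-class bounds of [1]. Two lines of work are closer to ours. Harremoës and Vajda [7] and Guntuboyina, Saha, and Schiebinger [6] reduce sharp inequalities among a given list of $f$-divergences of two distributions to finite-dimensional problems. Wisler *et al.* [19] approximate divergences and error bounds by combinations of polynomial moments of the posterior. Polynomial approximation, combined with a device of Mhaskar [14], gives an interval of length $O(m^{-1/(n-1)})$ in our problem. We know of no earlier lower bound that covers all choices of $m$ weight vectors.

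We show that polynomials are asymptotically optimal for two classes, including the constant, and far from optimal for more. For fixed $n\ge4$ and fixed positive priors, the number of preassigned weight vectors needed for an interval of length $\varepsilon$ has exact order $\varepsilon^{-2(n-1)/(n+1)}$. For $n=3$ we obtain the same exponent, but a logarithmic gap remains.

The main results are the lower bounds. For any $m$ weight vectors we construct two classification problems whose $m$ divergences agree exactly and whose Bayes errors differ by the stated amount. Counting dimensions cannot give this, because the Bayes error is itself a single functional of the same type as the divergences. The known lower bound for approximating the maximum by ridge functions in [16] restricts the coefficients, which we cannot do. We use Blaschke products instead: scalar ones for two classes, and matrix ones in general.

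## II. The Bayes Error and Weighted Divergences

Fix $n\ge2$ and priors $\pi=(\pi_1,\dots,\pi_n)$ with $\pi_*=\min_i\pi_i>0$. Put $d=n-1$. A *family* $P=(p_1,\dots,p_n)$ consists of distributions on a common finite alphabet of any size. For a probability vector $w$, let

$$JS_w(P)=H\Big(\sum_iw_ip_i\Big)-\sum_iw_iH(p_i),\qquad P_e(P)=1-\sum_x\max_i\pi_ip_i(x).$$

Logarithms are natural. For a finite set $W$ of weight vectors, define

$$\Delta(W)=\sup\{|P_e(P)-P_e(Q)|:\ JS_w(P)=JS_w(Q)\text{ for all }w\in W\},$$

$$\Delta_m=\inf_{|W|\le m}\Delta(W).\tag{2.1}$$

Thus $\Delta(W)$ is the worst-case distance between the best lower and upper bounds for $P_e$ that are functions, of any form, of these divergences.

The letters $c,C$ denote positive constants that may change from line to line. Unless otherwise stated, they depend only on $n$, on fixed auxiliary functions, and on any indicated subscripts. The *spectrum* of a function is the support of its Fourier transform. We use Bernstein's inequality: if $h$ is bounded with spectrum in $\{|\xi_j|\le\lambda\}$, then $|\partial_jh|\le\lambda\sup|h|$.

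Let $\phi(t)=t\log t$. For $z,b\in\mathbb R_+^n$ put

$$f(z)=\max_iz_i,\qquad g_b(z)=\sum_ib_i\phi(z_i)-\phi(b\cdot z).$$

Both functions are homogeneous of degree one in $z$. If $z_i(x)=\pi_ip_i(x)$ and $b_i=w_i/\pi_i$, then

$$\sum_xz(x)=\pi,\qquad P_e=1-\sum_xf(z(x)),\qquad JS_w=\sum_xg_b(z(x))-\sum_iw_i\log\pi_i.\tag{2.2}$$

Let $\mathcal V(W)$ be the span of the linear functions and of the $g_b$ that correspond to $W$. Since $g_{\lambda b}-\lambda g_b$ is linear, the normalization of $b$ is immaterial, and every nonzero $b\ge0$ represents a weight vector. Let $S$ be the probability simplex in $\mathbb R^n$.

The first theorem is a form of the standard duality between approximation and moment matching, used for example in [4].

*Theorem 1:* Let $|W|\le m$.

a) For $g\in\mathcal V(W)$, the estimate $1-\sum_xg(z(x))$ is an affine function of the $JS_w$, $w\in W$. Its distance from $P_e$ is at most the mean of $|f-g|$ at the posterior vector. In particular, $\Delta(W)\le2\sup_S|f-g|$.

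b) Let $\sigma$ be a real signed measure on $\mathbb R^n_+$ with $0<\int|z|\,d|\sigma|<\infty$ that annihilates $\mathcal V(W)$. Then

$$\Delta(W)\ge\frac{2\pi_*\left|\int f\,d\sigma\right|}{\max_i\int z_i\,d|\sigma|}.\tag{2.3}$$

Two families on at most $m+n+1$ letters attain the difference on the right.

*Proof:* The letter $x$ has probability $|z(x)|_1$ and posterior vector $z(x)/|z(x)|_1$. Part a) therefore follows from (2.2) and homogeneity.

For b), the positive and negative parts $\sigma^\pm$ have the same first moments $v_i=\frac12\int z_i\,d|\sigma|$. Put $\lambda=\pi_*/\max_iv_i$. The measures $\lambda\sigma^\pm+\delta_{\pi-\lambda v}$ are supported in $\mathbb R^n_+$ and have first moment $\pi$. Weight them by $|z|_1$ and project radially onto $S$. This gives two probability measures and preserves integrals of homogeneous functions of degree one.

By Carathéodory's theorem, each can be replaced by a measure $\sum_x\mu_x\delta_{\eta(x)}$ with at most $m+n+1$ atoms, without changing the integrals of $f$ and of $\mathcal V(W)$. Set $p_i(x)=\mu_x\eta_i(x)/\pi_i$. By (2.2), the two families have equal divergences, and their errors differ by $\lambda|\int f\,d\sigma|$. □

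Say that a function on $S$ has *cost* at most $m$ if it is a uniform limit of functions, each lying in some $\mathcal V(W)$ with $|W|\le m$. Cost is subadditive. If $g$ has cost at most $m$, then $\Delta_m\le2\sup_S|f-g|$. The next result uses difference quotients in the manner of [14].

*Theorem 2:* Let $\ell_1,\dots,\ell_r$, $r\le n$, be linear forms with $|\ell_j|\le1$ on $S$.

a) A polynomial in these forms, of degree less than $D_j$ in $\ell_j$, has cost at most $\prod_jD_j$.

b) Suppose $|\partial_j^Dh|\le A\lambda_j^D$ on $\mathbb R^r$ for all $j$ and all $D\ge1$, where $\lambda_j\ge1$. Then $h(\ell_1,\dots,\ell_r)$ is within $CAe^{-\min_j\lambda_j}$ of a function of cost at most $C\prod_j\lambda_j$.

*Proof:* Identify $\ell_j$ with its coefficient vector. For small $a$, the vector $b(a)=\mathbf 1+\sum_ja_j\ell_j$ is positive. On $S$, the function $g_{b(a)}$ is an affine function of $a$ minus $\phi(1+\sum_ja_j\ell_j)$.

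Use the grid $a_j\in\{0,\epsilon,\dots,(D_j-1)\epsilon\}$. If $\gamma_j<D_j$ and $|\gamma|\ge2$, the difference quotient of multi-order $\gamma$ removes the affine part. As $\epsilon\to0$, it tends uniformly to $-\phi^{(|\gamma|)}(1)\prod_j\ell_j^{\gamma_j}$, whose coefficient is nonzero. Constants and linear functions on $S$ have cost zero. This proves a).

For b), take $D_j=\lceil e^2\lambda_j\rceil$. Taylor's formula in the $j$th variable has error at most $A\lambda_j^{D_j}/D_j!\le Ae^{-D_j}$ on $[-1,1]$. The de la Vallée Poussin operator on this interval has norm at most 3, fixes polynomials of degree at most $D_j$, and produces polynomials of degree less than $2D_j$. Apply it in each variable and use a). □

## III. The Two-Class Case

Let $E_m$ be the error of best uniform approximation of $|u|$ on $[-1,1]$ by polynomials of degree $m$. Bernstein proved that $mE_m\to\beta=0.2801\ldots$ and that

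$$\beta=\inf\Big\{\sup_{u\in\mathbb R}\big||u|-G(u)\big|:\ G\text{ entire of exponential type at most }1\Big\};\tag{3.1}$$

see [3] and the account in [11].

*Theorem 3:* For $n=2$, $\ \Delta_m\le(2\pi_*\beta+o(1))/m$.

*Proof:* Assume $\pi_*=\pi_1$. On $S$ put $u=z_1-z_2$, so that $f=(1+|u|)/2$ and

$$|u|=2z_1|u|-u|u|.$$

On the right, approximate $|u|$ in the first term within $E_{m-2}$, and approximate $u|u|$ within $Cm^{-2}$ by Jackson's theorem. Since $2z_1=1+u$, we obtain a polynomial $g$ in $u$, of degree less than $m$, with

$$|f-g|\le z_1E_{m-2}+Cm^{-2}.$$

The posterior probability $z_1$ has mean $\pi_1$. Theorems 1 and 2 now give $\Delta_m\le2\pi_1E_{m-2}+Cm^{-2}$. □

The weights just used cluster at the prior. No other placement does better asymptotically.

*Theorem 4:* For $n=2$,

$$\lim_{m\to\infty}m\Delta_m=2\pi_*\beta.\tag{3.2}$$

*Proof:* Call a real function $h\ne0$ *admissible* if $\hat h$ is smooth and compactly supported in $\{|\xi|>1\}$. Fix such an $h$ and write $h=\operatorname{Im}h_+$, where $\hat h_+\in C_c^\infty(1,\infty)$.

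The weights $(1,0)$ and $(0,1)$ give zero divergence, and adding weights cannot increase $\Delta(W)$. We may thus assume that $W$ consists of exactly $m$ positive vectors. To the $j$th, associate $y_j=\sqrt{b_2/b_1}$. Then

$$\frac{d^2}{dt^2}g_b(t,1)=\frac{b_2}{t(t+y_j^2)}.\tag{3.3}$$

Consider the Blaschke product $B(r)=\prod_j(r-iy_j)/(r+iy_j)$. On the real axis $B=e^{i\theta}$, where

$$0<\theta'(r)=\sum_j\frac{2y_j}{r^2+y_j^2}\le\frac m{|r|},\qquad|\theta''(r)|\le\frac{2m}{r^2}.\tag{3.4}$$

Put $\tau=\theta'(1)/m\in(0,1]$. The function $h_\tau(u)=e^{-i\tau u}h_+(u)$ has spectrum in $(0,\infty)$, so it is bounded in the upper half-plane. On the real axis it decreases rapidly with all its derivatives, uniformly in $\tau$. Define

$$A(r)=B(r)\Big(\frac r{r+i}\Big)^6,\qquad\Phi_0(r)=\frac{A(r)}{A(1)}h_\tau(m(r-1)),\qquad\Phi(r)=\Phi_0(r)+\overline{\Phi_0(-\bar r)}.$$

The function $\Phi$ is bounded and holomorphic on the closed upper half-plane, and it vanishes at $0$ and at each $iy_j$. By Cauchy's theorem,

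$$\int_{\mathbb R}\frac{\Phi(r)}{r(r^2+y_j^2)}\,dr=0.$$

Since $\operatorname{Im}\Phi$ is odd on the real axis, $F(t)=\operatorname{Im}\Phi(\sqrt t)$ satisfies

$$\int_0^\infty\frac{F(t)}{t(t+y_j^2)}\,dt=0.\tag{3.5}$$

For $k=0,1,2$ and $r>0$, (3.4) gives

$$|\Phi^{(k)}(r)|\le Cm^k\min(1,r)^4(1+m|r-1|)^{-5}.\tag{3.6}$$

It also shows that $e^{-i\tau u}A(1+u/m)/A(1)\to1$ in $C^2$ on bounded intervals. Hence, uniformly in $W$,

$$m^{-k}\Phi^{(k)}(1+u/m)\to h_+^{(k)}(u).\tag{3.7}$$

Let $\sigma$ be the measure $F''(t)\,dt$ on the half-line $z=(t,1)$. Integrate by parts twice; the boundary terms vanish by (3.6). Equations (3.3) and (3.5) show that $\sigma$ annihilates $\mathcal V(W)$, while

$$\int f\,d\sigma=F(1)\to h(0).$$

With $t=r^2$ we have $F''(t)\,dt=\operatorname{Im}\big(\Phi''/(2r)-\Phi'/(2r^2)\big)\,dr$. By (3.6), (3.7), and dominated convergence, both integrals $\int z_i\,d|\sigma|$ equal $\frac m2(\|h''\|_1+o(1))$. Theorem 1 gives

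$$\liminf_{m\to\infty} m\Delta_m\ge2\pi_*\gamma,\qquad\gamma=\sup_{h\text{ admissible}}\frac{2|h(0)|}{\|h''\|_1}.$$

In particular, $\gamma$ is finite by Theorem 3.

It remains to show that $\gamma\ge\beta$. Since $\int|u|h''(u)\,du=2h(0)$, the Hahn–Banach theorem gives $e\in L^\infty$ with $\|e\|_\infty\le\gamma$ and

$$\int(|u|-e(u))h''(u)\,du=0$$

for all admissible $h$. Every admissible function is the second derivative of another, so $|u|-e(u)$ has spectrum in $[-1,1]$. By the Paley–Wiener–Schwartz theorem, it agrees almost everywhere with an entire function of type at most 1. Now (3.1) gives $\beta\le\gamma$. □

For equal priors $P_e=\frac12-\frac14V$, where $V=\sum_x|p_1(x)-p_2(x)|$. Thus the best $m$ divergences confine the variational distance to an interval of worst-case length $(4\beta+o(1))/m$.

## IV. A Lower Bound for the Multiclass Case

With more classes, we exploit the posterior vector at which all classes tie. We need a substitute for the Blaschke product that vanishes on $m$ prescribed rays but varies like a function of degree $m^{1/d}$. We obtain it from matrix factors of the kind introduced by Potapov [15]. Each factor removes one ray and affects only one dimension of a large space.

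Let

$$\mathcal T=\{(s,\zeta)\in\mathbb C\times\mathbb C^d:\ \operatorname{Re}s>|\operatorname{Re}\zeta|\}.$$

Dot products of complex vectors are bilinear. For real $\Xi=(\omega,\xi)\in\mathbb R\times\mathbb R^d$, write $q=|\xi|^2-\omega^2$.

*Theorem 5:* Let $a_1,\dots,a_m$ lie in the open unit ball of $\mathbb R^d$, $d\ge2$. There are a number $1\le\Lambda\le Cm^{1/d}$ and a holomorphic function $M$ on $\mathcal T$ with the following properties.

1) $M(s,sa_j)=0$ for all $s>0$ and all $j$.

2) $|M(s,i\xi)|\le1$ for real $\xi$. On all of $\mathcal T$, $|M|$ is bounded by a polynomial in $|\zeta|/|s|$, which may depend on $m$.

3) Where $q\ne0$, the limit $M_0(\Xi)=\lim_{\epsilon\downarrow0}M(\epsilon+i\omega,i\xi)$ exists and is smooth, and

$$|\partial^\gamma M_0(\Xi)|\le C_\gamma\big(\Lambda|\Xi|/|q|\big)^{|\gamma|}.\tag{4.1}$$

4) $M_0(0,\xi)$ is real and depends only on $\xi/|\xi|$. Its mean over the unit sphere is at least $1/4$.

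*Proof:* The homogeneous polynomials of degree $k$ in $d$ variables form a space of dimension $N=\binom{k+d-1}{d-1}$. Take the least $k\ge1$ with $kN\ge m$, and put

$$\Lambda=4k\le Cm^{1/d},\qquad\rho=1-1/\Lambda.$$

Let $Y$ be a column vector listing a real basis of this space, orthonormal for the uniform probability on the unit sphere. By rotation invariance, $|Y(\theta)|^2=N$ for real unit vectors $\theta$.

A theorem of Banach [2] states that a symmetric multilinear form on a real Hilbert space has the same norm as its restriction to the diagonal. Apply it to $e\cdot Y$ for all real unit vectors $e$, and expand multilinearly. This gives

$$|Y(\lambda\theta+h)|\le\sqrt N\,(|\lambda|+|\operatorname{Re}h|+|\operatorname{Im}h|)^k,\qquad\lambda\in\mathbb C,\ h\in\mathbb C^d.\tag{4.2}$$

We next change variables. The form $s^2-\zeta\cdot\zeta$ has no zero on $\mathcal T$. Indeed, if its imaginary part vanishes, then $|\operatorname{Im}s|\le|\operatorname{Im}\zeta|$, and its real part is positive. Applying this to $(\lambda s,\zeta)$ for $\lambda\ge1$ shows that $\zeta\cdot\zeta/s^2\notin[1,\infty)$. Hence $r=\sqrt{1-\zeta\cdot\zeta/s^2}$ is holomorphic on $\mathcal T$ with $\operatorname{Re}r>0$. Put

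$$y=\frac{\zeta}{s(1+r)},\qquad\text{so that}\qquad|y|\le\frac{|\zeta|}{|s|},\qquad|y\cdot y|=\Big|\frac{1-r}{1+r}\Big|<1.\tag{4.3}$$

The ray $(s,sa_j)$ is mapped to a single real point $y_j$ with $|y_j|<1$.

Let $u_j=-\rho^2|y_j|^2$ and $\varphi_j(u)=(u-u_j)/(1-u_ju)$. Since $-1<u_j\le0$, for $|u|\le1$ we have

$$|\varphi_j(u)|\le1,\qquad|1-\varphi_j(u)|=\frac{(1+u_j)|1-u|}{|1-u_ju|}\le|1-u|.$$

Define $N\times N$ matrix functions by $B_0=I$ and

$$B_j(u)=\big(I-\Pi_j+\varphi_j(u)\Pi_j\big)B_{j-1}(u),$$

where $\Pi_j$ is the orthogonal projection onto the span of the real vector $B_{j-1}(u_j)Y(y_j)$. Put $B=B_m$. Each $B_j-B_{j-1}$ has rank at most one and norm at most $|1-u|$. Therefore, for $|u|\le1$,

$$\|B(u)\|\le1,\qquad B(u_j)Y(y_j)=0,\qquad|N-\operatorname{tr}B(u)|\le m|1-u|.\tag{4.4}$$

Finally, set

$$T(y)=\frac{(-1)^k}N\,Y(y)^{\mathsf T}B(-y\cdot y)Y(y),\qquad M(s,\zeta)=T(\rho y).$$

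Property 1) and the polynomial bound follow from (4.3) and (4.4).

For $\zeta=i\xi$ we have $y=i\xi/(s+\sqrt{s^2+|\xi|^2})$. This is a multiple $\lambda\theta$ of a real unit vector, with $|\lambda|<1$ by (4.3). For every such point, and also when $|\lambda|=1$, (4.2) and (4.4) show that $T$ is holomorphic and bounded by 1 on the complex ball of radius $1/(2\Lambda)$ about $\rho y$. This proves 2). By Cauchy's estimates, the derivatives of $T$ of order $j$ at $\rho y$ are at most $C_j\Lambda^j$.

The boundary value of $y$ is $i\xi/(i\omega+\sqrt q)$, where $\sqrt q$ means $i\operatorname{sgn}(\omega)\sqrt{-q}$ for $q<0$. It is homogeneous of degree zero, and its denominator has modulus at least $\max(|\omega|,|\xi|)$. Differentiating at $|\Xi|=1$ and scaling gives

$$|\partial^\gamma y|\le C_\gamma(|\Xi|/|q|)^{|\gamma|}.$$

The chain rule proves 3).

At $\omega=0$ we have $y=i\theta$ with $\theta=\xi/|\xi|$, so

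$$M_0(0,\xi)=\rho^{2k}N^{-1}Y(\theta)^{\mathsf T}B(\rho^2)Y(\theta).$$

This is real. By (4.4), its spherical mean is

$$\rho^{2k}\,\frac{\operatorname{tr}B(\rho^2)}N\ge\Big(1-\frac{2k}\Lambda\Big)\Big(1-\frac{2m}{N\Lambda}\Big)\ge\frac14.\qquad\square$$

*Theorem 6:* For $n\ge3$ and every $m\ge1$,

$$\Delta_m\ge c\,\pi_*\,m^{-1/2-1/(n-1)}.\tag{4.5}$$

*Proof:* Write $z=t\mathbf 1+v$ with $v\in\mathbf 1^\perp\cong\mathbb R^d$. The cone $\Gamma=\{|v|\le t\}$ lies in $\mathbb R_+^n$.

Given $W$, list its vectors $b$ together with the $n$ coordinate vectors, all normalized by $\sum_ib_i=1$. Each satisfies $b\cdot z=t+a\cdot v$, where $|a|^2=|b|^2-1/n<1$. Apply Theorem 5 to these at most $m+n$ points $a$.

Fix a smooth function $\chi$, supported in $[1,2]$, with integral 1. Fix a smooth radial $\kappa\ne0$, supported in the unit ball of $\mathbb R^d$, with $\hat\kappa\ge0$. With $R=n+3$, put

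$$\psi(t,v)=\big(\Lambda^{-2}(\partial_t^2-\nabla_v^2)\big)^R[\chi(t)\kappa(\Lambda v)].$$

This function has compact support in $\Gamma$. Its Laplace transform $\Psi(s,\zeta)=\int\psi\,e^{-st-\zeta\cdot v}\,dt\,dv$ therefore decreases faster than any power of $|(s,\zeta)|$ throughout $\mathcal T$.

For real $\eta\in\mathcal T$ define

$$\tau(t,v)=e^{\eta\cdot(t,v)}\,\mathcal F^{-1}\big[(M\Psi)(\eta+i\,\cdot)\big](t,v),$$

where $\mathcal F^{-1}$ is the inverse Fourier transform. By property 2) and Cauchy's theorem, $\tau$ is smooth and independent of $\eta$. If $(t,v)\notin\Gamma$, choose $\eta$ with $\eta\cdot(t,v)<0$ and dilate $\eta$ to infinity; this shows that $\tau(t,v)=0$. Taking $\eta=(\epsilon,0)$ shows that $\tau$ and its derivatives are $O(e^{\epsilon t})$ for every $\epsilon>0$. Thus $\tau$ has Laplace transform $M\Psi$ on $\mathcal T$.

Put

$$\sigma=\frac{\partial^n\tau}{\partial z_1\cdots\partial z_n}.$$

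Its Laplace transform is $DM\Psi$, where $D$ is a fixed homogeneous polynomial of degree $n$.

We first bound $\sigma$. Let $\epsilon\to0$, using $|M(s,i\xi)|\le1$ and dominated convergence. Then $\tau=\mathcal F^{-1}[M_0\Psi(i\,\cdot)]$ and $\sigma=\mathcal F^{-1}G$, where

$$G(\Xi)=D(i\Xi)\,M_0(\Xi)\,\tilde q^{\,R}\,\hat\chi(\omega)\,\Lambda^{-d}\hat\kappa(\xi/\Lambda),\qquad\tilde q=q/\Lambda^2.$$

Put $A=1+|\omega|+|\xi|/\Lambda$, so that $|\tilde q|\le A^2$. For $j\le n+2$, the derivatives of order $j$ of the first three factors are bounded, respectively, by

$$C\Lambda^nA^n,\qquad C(A/|\tilde q|)^j,\qquad C|\tilde q|^{R-j}A^{2j}.$$

The derivatives of $\hat\chi(\omega)\hat\kappa(\xi/\Lambda)$ decrease faster than any power of $A$, uniformly in $\Lambda$. Leibniz's rule gives, off the quadric $q=0$,

$$|\partial^\gamma G|\le C\Lambda|\tilde q|A^{-n-2},\qquad|\gamma|\le n+2.$$

These derivatives extend continuously by zero to the quadric. Each line parallel to an axis meets the quadric at most twice, so $G\in C^{n+2}(\mathbb R^n)$. Its derivatives up to that order have $L^2$ norm at most $C\Lambda^{1+d/2}$. By the Cauchy inequality and Plancherel's theorem,

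$$\int(1+|z|)^2|\sigma(z)|\,dz\le C\,\|(1+|z|)^{n+2}\sigma\|_2\le C\Lambda^{1+d/2}.\tag{4.6}$$

Next, take a listed vector $b$. The image of $\sigma(z)\,dz$ under $z\mapsto b\cdot z$ is a finite measure on $[0,\infty)$. Its Laplace transform vanishes by property 1), so the image is zero. In view of (4.6), $\sigma$ annihilates $1$, $z_i$, $\phi(z_i)$, and $\phi(b\cdot z)$. Hence it annihilates $\mathcal V(W)$.

Finally, the integral of $\sigma$ over $\{f(z)\le t\}$ is $\tau(t,0)$, by the fundamental theorem of calculus in each $z_i$. Since $\int\sigma=0$,

$$\int f\sigma\,dz=\int_0^\infty\!\!\int_{f(z)>t}\sigma\,dz\,dt=-\int_0^\infty\tau(t,0)\,dt,$$

and the last integral converges absolutely. The Fourier transform of $\tau(\cdot,0)$ is a fixed positive multiple of $\int M_0(\omega,\xi)\Psi(i\omega,i\xi)\,d\xi$, which is continuous in $\omega$. Evaluate it at $\omega=0$ and rescale $\xi$. Property 4) gives

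$$-\int f\sigma\,dz=c\int M_0(0,\xi)\,|\xi|^{2R}\hat\kappa(\xi)\,d\xi\ge c.\tag{4.7}$$

Apply Theorem 1 to $\operatorname{Re}\sigma(z)\,dz$. By (4.6) and (4.7), $\Delta(W)\ge c\pi_*\Lambda^{-1-d/2}$. Since $\Lambda\le Cm^{1/d}$, (4.5) follows. □

## V. Upper Bounds for the Multiclass Case

A general polynomial of degree $D$ on $S$ requires about $D^d$ weight vectors in Theorem 2. A polynomial of the same degree in one linear form requires only $D+1$. We use general polynomials for the low frequencies of $f$, and sums of *ridge functions*, that is, functions of one linear form, for the high frequencies.

*Theorem 7:* Let $m\ge2$.

a) For $n\ge4$, $\ \Delta_m\le Cm^{-1/2-1/(n-1)}$.

b) For $n=3$, $\ \Delta_m\le C(\log m)^4/m$.

c) For $n\ge3$, there are a random set $W$ with $|W|\le m$ and a random affine function $\hat P_e$ of the corresponding divergences, both drawn independently of the family, such that every family $P$ satisfies

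$$\mathbb E|\hat P_e-P_e(P)|\le C(\log m)^{2n-2}/m.$$

*Proof:* On $S$ write $z=\mathbf 1/n+v$, and regard $f(v)=\max_iv_i=f(z)-1/n$ as a function on $\mathbf 1^\perp\cong\mathbb R^d$. Fix a real even kernel $K$ with $\hat K\in C_c^\infty$ equal to 1 near the origin. Put $f_j=f*2^{jd}K(2^j\cdot)$. Since $f$ is Lipschitz, $|f-f_j|\le C2^{-j}$. For an integer $J\ge1$, therefore,

$$f=f_J+\sum_{j=J+1}^{dJ}(f_j-f_{j-1})+O(2^{-dJ}).\tag{5.1}$$

By Bernstein's inequality for $\nabla f_J$ and Theorem 2, $f_J$ is within $C\exp(-2^J)$ of a function of cost at most $C2^{dJ}$.

The function $\hat K(\xi)-\hat K(2\xi)$ vanishes near zero. It is therefore the Fourier transform of the divergence of a real vector field whose transform is smooth and compactly supported away from zero. Move the derivative onto $f$. The gradient of $f$ is constant on each of the $n$ cones where one coordinate is largest. The $i$th cone is the positive orthant in the coordinates $u=(z_i-z_l)_{l\ne i}$, and $|u|_\infty\le1$ on $S$.

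By homogeneity, $f_j-f_{j-1}$ is thus a sum of $n$ terms of the form

$$2^{-j}U(2^ju),\qquad U=1_{\mathbb R^d_+}*\kappa,\tag{5.2}$$

where $\kappa$ is real, does not depend on $j$, and has $\hat\kappa\in C_c^\infty(\mathbb R^d\setminus\{0\})$. We treat one such term and write $j=J+a$.

Choose a real even kernel on $\mathbb R$ whose transform is smooth, compactly supported, and equal to 1 on an interval containing zero and all coordinates of points in the spectrum of $\kappa$. Let $\Theta$ be its convolution with the unit step. Then

$$U=\kappa*\prod_l\Theta(y_l).$$

Put $\Theta_L(t)=\Theta(2^{-L}t)$ and $\psi=\Theta-\Theta_1$. The function $\psi$ is a Schwartz function with compact spectrum, and

$$\Theta(t)=\sum_{p=0}^{L-1}\psi(2^{-p}t)+\Theta_L(t).\tag{5.3}$$

We handle the last term of (5.3) in one of two ways.

If $a\le J/(2d)$, take $L=(d+1)a$. By telescoping, $\prod_l\Theta(y_l)-\prod_l(\Theta-\Theta_L)(y_l)$ is a sum of $d$ bounded products, each with one factor $\Theta_L$. After convolution with $\kappa$ and the substitution $y=2^ju$, each product has spectrum in a box. One side of the box is $C2^{j-L}$ and the others are $C2^j$. Here $j-L\ge J/2$. By Theorem 2, these terms can be approximated within $C\exp(-2^{J/2})$ at cost

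$$C2^{dj-L}=C2^{dJ-a}.$$

If $a>J/(2d)$, take $L=2dJ$. Fix a real Schwartz function $\chi$ with compact spectrum and $\chi(0)=1$, and replace $\Theta_L(t)$ in (5.3) by $(\Theta\chi)(2^{-L}t)$. This changes $\prod_l\Theta(y_l)$ by at most $C2^{-L}|y|$. It therefore changes $U(2^ju)$ on $S$ by at most $C2^{j-L}\le C2^{-dJ}$.

In both cases $L\le Ca$. What remains of $U$ is a sum of pieces

$$\kappa*\prod_l\psi_l(2^{-p_l}y_l),\qquad0\le p_l\le L,$$

where $\psi_l=\psi$ if $p_l<L$ and $\psi_l=\Theta\chi$ if $p_l=L$. Such a piece equals $h(2^{-p_1}y_1,\dots,2^{-p_d}y_d)$, where

$$\hat h(\xi)=\hat\kappa(2^{-p_1}\xi_1,\dots,2^{-p_d}\xi_d)\prod_l\hat\psi_l(\xi_l).$$

These transforms are supported in one compact set that omits the origin, and their derivatives of each order are uniformly bounded. Moreover, $h=0$ unless $\min_lp_l\le C$. Hence there are at most $Ca^{d-1}$ nonzero pieces.

Apply Theorem 8 of the Appendix to each piece, with a parameter $r_a>0$. Each resulting ridge function has the form $h_l(2^j\ell(z))$ with $|\ell|\le1$ on $S$. By Theorem 2, it can be approximated within $C\|h_l\|_\infty\exp(-2^j)$ at cost $C2^j$.

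Collect all terms, including the factor $2^{-j}$ in (5.2). We obtain an approximation to $f$ with

$$\text{cost}\le C2^{dJ}+C\sum_{a=1}^{(d-1)J}a^{d-1}2^{J+a}r_a,\tag{5.4}$$

$$\text{error}\le C2^{-dJ}+C\sum_{a=1}^{(d-1)J}a^{d-1}2^{-J-a}r_a^{-\alpha}.\tag{5.5}$$

In the deterministic construction, $\alpha=d/(2d-2)$ and the error is uniform. In the random construction, $\alpha=1$ and (5.5) bounds the expected absolute error at each point of $S$.

For a), we have $d\ge3$ and $\alpha\le3/4$. Take $r_a=2^{(d-1)J-7a/6}$. The cost is at most $C2^{dJ}$. Since $1-7\alpha/6\ge1/8$, the error is at most

$$C2^{-dJ}+C2^{-(1+d/2)J}\sum_aa^{d-1}2^{-a/8}\le C2^{-(1+d/2)J}.$$

For b) and c), we have $\alpha=1$. Take $r_a=J^{-d}2^{(d-1)J-a}$. The cost is again at most $C2^{dJ}$, and the error is at most $CJ^{2d}2^{-dJ}$.

Choose the largest $J$ for which the cost bound does not exceed $m$, and apply Theorem 1a). Bounded values of $m$ are absorbed into $C$. In c), for a given $m$, the linear forms and polynomial coefficients are bounded uniformly over all outcomes. One sufficiently small step $\epsilon$ in Theorem 2 therefore serves for all outcomes, and it defines $W$ and $\hat P_e$ measurably. □

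Theorems 6 and 7a) match for every $n\ge4$. For these $n$, part c) shows that random weights achieve, in expectation, a strictly better exponent than fixed weights can guarantee. For $n=2$, the bound in c) already follows from Theorem 3.

## VI. Conclusion

For fixed positive priors, we have found how far Lin's error bounds can be tightened by evaluating his divergence at $m$ preassigned weight vectors. The optimal gap is known asymptotically for two classes, and up to constant factors for four or more. For three classes a factor $(\log m)^4$ remains between our bounds.

The lower bounds hold even when the divergences are known exactly. The upper bounds need that exactness, since they take difference quotients at weights close to the prior, and we make no claim of numerical stability. We have not proved lower bounds for random weights or for weights chosen adaptively.

## Appendix

The deterministic part of the next theorem rests on Matoušek's discrepancy bound [13], in the following form. Every finite set in $\mathbb R^D$ has, for each $r\ge1$, a subset of $O(r)$ points whose normalized counting measure differs from that of the whole set by $O(r^{-1/2-1/(2D)})$ on every half-space. The constants depend only on $D$, and for $D=1$ one simply takes quantiles. Discrepancy was applied to ridge approximation in [12], [18]. The random part adapts the idea of randomized lattice rules, which goes back to Bakhvalov; see [9].

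*Theorem 8:* Let $d\ge2$, and let $\mathcal H$ be a class of real functions on $\mathbb R^d$. Suppose their Fourier transforms are smooth, are supported in one compact set omitting the origin, and have uniformly bounded derivatives of each order. For $h\in\mathcal H$ and $r>0$, there is a sum

$$\tilde h(y)=\sum_lh_l(\theta_l\cdot y)$$

of at most $Cr$ terms such that $|\theta_l|_1\le1$, each $h_l$ has spectrum in $[-C,C]$, $\sum_l\|h_l\|_\infty\le C$, and

$$\sup_y|h(y)-\tilde h(y)|\le Cr^{-d/(2d-2)}.\tag{A.1}$$

There is also a random sum of the same kind with

$$\sup_y\mathbb E|h(y)-\tilde h(y)|\le C/r.\tag{A.2}$$

The constants depend only on $d$ and $\mathcal H$.

*Proof:* For $r<1$ take $\tilde h=0$. Otherwise we may assume that $r$ is an integer. By an even smooth partition of unity and a permutation of coordinates, we may also assume that $|\xi_l|\le2|\xi_1|$ for all $l$ on the spectrum of $h$. Then $c\le|\xi_1|\le C$ there.

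Fix a real even Schwartz function $F$ on $\mathbb R$, with compact spectrum and with $\hat F=1$ on this range of $\xi_1$. Fix a smooth probability density $\nu$, supported in $(-3,3)^{d-1}$ and equal to a positive constant on $[-2,2]^{d-1}$. Write $y=(y_1,y')$ and put

$$h_0(y)=\int F(y_1+v\cdot y')\,\nu(v)\,dv.\tag{A.3}$$

The substitution $\xi=(s,sv)$ has Jacobian $|s|^{d-1}$. Fourier inversion therefore gives $h=K*h_0$, where $\hat K(\xi)$ is a constant multiple of $|\xi_1|^{d-1}\hat h(\xi)$. The hypotheses imply $\|K\|_1\le C$.

Convolution with $K$ preserves the direction of a ridge function and does not enlarge its spectrum. It multiplies uniform bounds, and uniform bounds on expected errors, by at most $C$. It thus suffices to approximate (A.3) by a quadrature rule with $O(r)$ nodes in $[-3,3]^{d-1}$ and bounded total weight. The directions $(1,v)$ can then be divided by $3d$.

For (A.1), first replace $\nu$ by a sufficiently large sample, using the uniform law of large numbers for half-spaces. Then apply Matoušek's bound with $D=d-1$. Since

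$$F(y_1+v\cdot y')=\int F'(t)\,1\{y_1+v\cdot y'>t\}\,dt,$$

the quadrature error is at most $C\|F'\|_1r^{-1/2-1/(2d-2)}$ for every $y$. This is (A.1).

For (A.2), regard

$$G_y(v)=6^{d-1}\nu(v)F(y_1+v\cdot y')$$

as a function on the torus $(\mathbb R/6\mathbb Z)^{d-1}$. Its mean is $h_0(y)$. The Fourier coefficients of $\nu(v)e^{i\lambda\cdot v}$ are, up to a constant, the values of $\hat\nu$ on a shifted lattice. Their absolute sum is therefore bounded uniformly in $\lambda$. Since $\hat F$ is integrable, the Fourier coefficients of $G_y$ have absolute sum at most $C$, uniformly in $y$.

Choose $\gamma$ uniformly on the torus, and use the rule

$$r^{-2}\sum_{j,l=1}^rG_y((j-l)\gamma),$$

which has at most $2r-1$ nodes. On a character $e$, the rule gives $|r^{-1}\sum_je(j\gamma)|^2$. This equals 1 for the trivial character. For every other character it is nonnegative with mean $1/r$. Summing over the Fourier series of $G_y$ proves (A.2). □

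## References

[1] H. Avi-Itzhak and T. Diep, "Arbitrarily tight upper and lower bounds on the Bayesian probability of error," *IEEE Trans. Pattern Anal. Machine Intell.*, vol. 18, pp. 89–91, 1996.

[2] S. Banach, "Über homogene Polynome in $(L^2)$," *Studia Math.*, vol. 7, pp. 36–44, 1938.

[3] S. Bernstein, "Sur la meilleure approximation de $|x|$ par des polynomes de degrés donnés," *Acta Math.*, vol. 37, pp. 1–57, 1914.

[4] T. T. Cai and M. G. Low, "Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional," *Ann. Statist.*, vol. 39, pp. 1012–1041, 2011.

[5] M. Feder and N. Merhav, "Relations between entropy and error probability," *IEEE Trans. Inform. Theory*, vol. 40, pp. 259–266, 1994.

[6] A. Guntuboyina, S. Saha, and G. Schiebinger, "Sharp inequalities for $f$-divergences," *IEEE Trans. Inform. Theory*, vol. 60, pp. 104–121, 2014.

[7] P. Harremoës and I. Vajda, "On pairs of $f$-divergences and their joint range," *IEEE Trans. Inform. Theory*, vol. 57, pp. 3230–3235, 2011.

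[8] M. E. Hellman and J. Raviv, "Probability of error, equivocation, and the Chernoff bound," *IEEE Trans. Inform. Theory*, vol. IT-16, pp. 368–372, 1970.

[9] P. Kritzer, F. Y. Kuo, D. Nuyens, and M. Ullrich, "Lattice rules with random $n$ achieve nearly the optimal $O(n^{-\alpha-1/2})$ error independently of the dimension," *J. Approx. Theory*, vol. 240, pp. 96–113, 2019.

[10] J. Lin, "Divergence measures based on the Shannon entropy," *IEEE Trans. Inform. Theory*, vol. 37, pp. 145–151, 1991.

[11] D. S. Lubinsky, "On the Bernstein constants of polynomial approximation," *Constr. Approx.*, vol. 25, pp. 303–366, 2007.

[12] L. Ma, J. W. Siegel, and J. Xu, "Uniform approximation rates and metric entropy of shallow neural networks," *Res. Math. Sci.*, vol. 9, 2022.

[13] J. Matoušek, "Tight upper bounds for the discrepancy of half-spaces," *Discrete Comput. Geom.*, vol. 13, pp. 593–601, 1995.

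[14] H. N. Mhaskar, "Neural networks for optimal approximation of smooth and analytic functions," *Neural Comput.*, vol. 8, pp. 164–177, 1996.

[15] V. P. Potapov, "The multiplicative structure of $J$-contractive matrix functions," *Amer. Math. Soc. Transl.*, Ser. 2, vol. 15, pp. 131–243, 1960.

[16] I. Safran, D. Reichman, and P. Valiant, "How many neurons does it take to approximate the maximum?" arXiv:2307.09212, 2023.

[17] S. Y. Sekeh, B. Oselio, and A. O. Hero, "Learning to bound the multi-class Bayes error," arXiv:1811.06419, 2018.

[18] J. W. Siegel, "Optimal approximation of zonoids and uniform approximation by shallow neural networks," arXiv:2307.15285, 2023.

[19] A. Wisler, V. Berisha, A. Spanias, and A. O. Hero, "Direct estimation of density functionals using a polynomial basis," arXiv:1702.06516, 2017.
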